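# A sharp threshold for exact localization by the disk relaxation in random sensor networks with boundary anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disk relaxation treats each range measurement as an upper bound on a distance, and simple distributed iterations minimize it. We determine when it returns the true positions. The sensors form a Poisson process with mean size $n$ in a convex field in $\mathbb R^p$, $p\ge2$, and nodes within distance $r$ have noiseless range measurements. If anchors line the outside of the field densely enough, then with high probability the relaxation is exact for precisely those $r$ at which every sensor lies in the convex hull of its neighbors. This happens at mean degree $2\log n+2(p-1)\log\log n+O(1)$, with an explicit limit law. For a smooth field, with $r\to0$ and mean degree much larger than $\log n$, we also find the asymptotically smallest number of anchors placed in advance that gives exactness. In the plane it is the perimeter divided by $2r$. At fixed mean degree, with anchors only outside the field, some minimizer has, with high probability, errors comparable to the size of the field.

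## I. Introduction

Large networks of inexpensive sensors must often work out their own positions from distances to nearby devices. Convex relaxations suit this task because they need no initial guess. Soares, Xavier and Gomes [1] showed that one of the simplest, the disk relaxation, can be minimized by fast parallel and asynchronous methods. Their guarantees concern convergence to a minimizer, and they left open how performance depends on the number and placement of the anchors and on the size and topology of the network. We study these questions at their root: when is every minimizer the true configuration?

### A. Problem statement

A network consists of *sensors* and *anchors*, together called nodes, at distinct positions $x_i\in\mathbb R^p$, $p\ge2$. Two nodes, not both anchors, are neighbors, written $i\sim j$, if $\|x_i-x_j\|\le r$. Given measurements $d_{ij}$, the disk relaxation minimizes

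$$\hat f(y)=\sum_{i\sim j}\tfrac12\big(\|y_i-y_j\|-d_{ij}\big)_+^2 \tag{1}$$

over configurations $y$ that agree with $x$ at the anchors. Except in Proposition 2, we take $d_{ij}=\|x_i-x_j\|$. The set of minimizers is then

$$\mathcal X=\{y:\ \|y_i-y_j\|\le\|x_i-x_j\|\ \text{ for all } i\sim j\}.$$

Node $i$ is *recovered* if $y_i=x_i$ for all $y\in\mathcal X$, and the relaxation is *exact* if $\mathcal X=\{x\}$. A sensor is *exposed* if it lies outside the convex hull of its neighbors.

The field $\Omega$ is a fixed compact convex set of volume one. The sensors form a Poisson process of intensity $n$ on $\Omega$. The anchors form a finite deterministic set, which may depend on $n$. With $\omega_p$ the volume of the unit ball, the mean degree away from the boundary is

$$k=n\omega_pr^p .$$

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

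### B. Contributions

An exposed sensor is never recovered. Our main result, Theorem 4, shows that when anchors line the outside of the field densely enough, this is w.h.p. the only obstruction to exactness. It also gives the limiting probability of exactness. In every dimension the threshold is $k\sim2\log n$, twice the degree below which isolated sensors defeat every method.

Theorem 6 concerns smooth fields with $r\to0$ and $k\gg\log n$. It gives nearly matching necessary and sufficient conditions on the anchor layout, and the optimal number of anchors with its leading constant.

Theorem 7 shows that, with anchors only outside the field, the degree must grow even for all minimizers to be approximately correct.

### C. Related work

*Relaxations to disks.* The constraints defining $\mathcal X$ go back to Doherty, Pister and El Ghaoui [2], and the cost (1) also appears in [3]. For noiseless data they coincide with the second-order cone relaxation studied by Tseng [4], which is the closest earlier work. Tseng showed that uniquely positioned sensors lie in the convex hull of their neighbors, and Lemma 1 below is essentially his. Theorem 4 is a probabilistic converse. The barycentric method of [5] assumes a similar hull condition, but solves a different, linear problem.

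*Random networks.* So and Ye [6] characterized exactness of the semidefinite relaxation. Lateration and semidefinite programming succeed on random geometric graphs when the degree is a sufficiently large multiple of $\log n$ [7]–[9]; see [10] for stability and [11] for anchor counts in iterative lateration. These works give sufficient conditions for other methods and do not locate a sharp threshold. The form of Theorem 4, and its treatment of small clusters, follow Penrose's work on connectivity [12].

*Networks of cables.* A point of $\mathcal X$ is a position of a network of inextensible cables. Positive equilibrium stresses certify uniqueness [13], and Voronoi and power diagrams supply such stresses [14], [15]. Lemma 8 is this classical argument. Applied to the ordinary Voronoi diagram, it requires all Delaunay edges at sensors to be measured, which calls for a degree of about $2^p\log n$. Connelly, Menshikov, Rybnikov and Volkov [16], [17] found that rare holes destroy tension in diluted lattices and perforated membranes. Their mechanism suggested Lemma 12.

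## II. Convex relaxation

Call an edge *slack* in $y$ if $\|y_i-y_j\|<d_{ij}$. The two results of this section are proved in Appendix A.

**Lemma 1 (Basic properties).** *In any network:*

1. *An exposed sensor is not recovered.*
2. *Some $y^\circ\in\mathcal X$ makes slack every edge that has an unrecovered endpoint.*
3. *A sensor is recovered if and only if it lies in the convex hull of its recovered neighbors.*

A network without exposed sensors need not be exact, as the familiar twisted triangle shows. Identify the plane with $\mathbb C$ and let $\zeta=e^{2\pi\mathrm i/3}$. Put sensors at $\zeta^j$ and anchors at $(2+\mathrm i/2)\zeta^j$, for $j=0,1,2$, and take $r=2$. Each sensor lies strictly inside the triangle formed by its three neighbors. Yet multiplying the sensor positions by $1-t+3t\mathrm i$, with $0<t<1/10$, shortens every edge. The difficulty in Theorem 4 is to exclude such collective motions at all scales.

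The noiseless problem also determines the behavior under small noise.

**Proposition 2 (Vanishing noise).** *Fix a network and let the measurements tend to the true distances. The estimates of recovered sensors converge to their true positions, whichever minimizers of (1) are chosen. Moreover, every $y\in\mathcal X$ is a limit of minimizers.*

## III. Theoretical analysis

The results of this section are proved in Appendix C, using the lemmas of Appendix B.

### A. Exact recovery: local criterion and threshold

Let $\rho_n$ be the range at which $k=2\log n+\log\log n$.

**Assumption 3.** *The anchors lie outside $\Omega$. Every point outside $\Omega$ and within $2\rho_n$ of it is within $\varepsilon\rho_n$ of an anchor.*

For fixed $\varepsilon$, this takes $O\big((n/\log n)^{1-1/p}\big)$ anchors.

**Theorem 4 (Sharp threshold).** *For each $p\ge2$ there is $\varepsilon>0$ such that the following hold under Assumption 3.*

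1. *W.h.p., simultaneously for all $r>0$, the relaxation is exact if and only if no sensor is exposed.*
2. *W.h.p., simultaneously for all $r\ge\rho_n$, the unrecovered sensors are exactly the exposed ones, and no two of them are neighbors.*
3. *If $k=2\log n+2(p-1)\log\log n+t$ with $t\in\mathbb R$ fixed, then*

$$\mathbb P(\text{the relaxation is exact})\longrightarrow\exp\Big(-\frac{2e^{-t/2}}{(p-1)!}\Big).$$

Thus, if measurements are added in order of length, the one that encloses the last exposed sensor also makes the relaxation exact.

On the event in part 2, the network can test exactness in one round of messages, starting from any minimizer. Each sensor checks that none of its edges is slack and that its estimate lies in the convex hull of its neighbors' estimates. All sensors pass if the relaxation is exact. An exposed sensor has only recovered neighbors, so it fails by identity (2) below.

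The core of the proof is deterministic. For $s>0$, define the *void*

$$E_s=\{z\in\mathbb R^p:\ z\text{ is at distance more than }s\text{ from every node}\}.$$

**Proposition 5 (Small voids cause only local failures).** *For each $p\ge2$ and $\delta_0>0$ there are $K,s,\eta>0$ with the following property. Take $r=1$ and a locally finite set of nodes with finitely many sensors. Suppose that $E_s$ is bounded and has volume at most $(1+\eta)\omega_p/2$ in every ball of radius $K$. Then any two unrecovered sensors are at distance at most $\delta_0$ or more than $2$.*

Exposing one sensor requires an empty half-ball. Proposition 5 says that freeing an extended group of sensors requires strictly more empty volume. Its proof first constructs a stress that passes around all large voids. It then treats the sensors near each void by comparing displacements along nearly straight chains.

### B. Number and placement of the anchors

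Let $\vartheta_{p-1}$ be the least density of a covering of $\mathbb R^{p-1}$ by equal balls, let $|\partial\Omega|$ be the surface area of the field, and put

$$m^\star=\frac{\vartheta_{p-1}\,|\partial\Omega|}{\omega_{p-1}\,r^{p-1}} .$$

This equals $|\partial\Omega|/(2r)$ for $p=2$ and $2|\partial\Omega|/(\sqrt{27}\,r^2)$ for $p=3$.

**Theorem 6 (Anchors must cover the boundary).** *Let $\partial\Omega$ be of class $C^2$, let $r\to0$ and $k\to\infty$, and fix $\delta,\alpha\in(0,1/2)$.*

1. *Suppose that $k/\log n\to\infty$, and that each point of $\partial\Omega$ is within $(1-\delta)r$ of an anchor whose distance to $\Omega$ is at least $\delta r$. Then the relaxation is exact w.h.p.*
2. *Suppose that the boundary points farther than $(1+\delta)r$ from all anchors include an $r$-separated set whose size tends to infinity. Then w.h.p. some sensor is exposed.*
3. *With at most $(1-\alpha)m^\star$ anchors, placed anywhere, the relaxation is w.h.p. not exact. If $k/\log n\to\infty$, some layout of at most $(1+\alpha)m^\star$ anchors makes it exact w.h.p.*

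So at short range it is not enough that the anchors' convex hull contain the field. For smooth fields, part 3 also shows that the number of anchors needed for Assumption 3 has the optimal order.

### C. Networks of bounded degree

**Theorem 7 (Errors on the scale of the field).** *Fix $k>0$, and place any number of anchors outside $\Omega$. There is $c=c(p,k)>0$ such that, for each fixed $\alpha>0$, w.h.p. some $y\in\mathcal X$ satisfies*

$$\|y_i-x_i\|\ge c\operatorname{dist}(x_i,\partial\Omega)$$

*for every sensor with $\operatorname{dist}(x_i,\partial\Omega)\ge\alpha$.*

The worst root mean square error over minimizers therefore stays bounded away from zero, however large the fixed degree is. Every minimizer is a fixed point of the gradient iterations in [1], so their accuracy in this regime depends on the initialization.

## IV. Concluding remarks

In a random network with densely lined boundary, the disk relaxation becomes exact as soon as its elementary local obstruction disappears. Convexity then costs asymptotically at most a factor of two in degree.

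The constants in Theorems 4 and 6 are sharp in different regimes. The first theorem uses a constant multiple of $m^\star$ anchors, and the second attains $(1+\alpha)m^\star$ anchors with $k\gg\log n$. We have not determined the tradeoff between these regimes. Proposition 2 concerns vanishing noise on a fixed network, and gives no error rate as $n$ grows.

## Appendix A. Proofs for Section II

If $b=\sum_j\alpha_jx_j$ is a convex combination, then for every point $z$,

$$\sum_j\alpha_j\big(\|z-x_j\|^2-\|b-x_j\|^2\big)=\|z-b\|^2. \tag{2}$$

*Proof of Lemma 1.* 1) A hyperplane strictly separates an exposed sensor from its neighbors. A small step toward it shortens all edges of that sensor.

2) Average $x$ with one point of $\mathcal X$ for each edge that can be made slack. All these edges are slack in the average $y^\circ$. Every remaining edge has constant length on the convex set $\mathcal X$, so strict convexity of balls gives $y_i-y_j=x_i-x_j$ for all $y\in\mathcal X$.

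Consider a connected component formed by remaining edges. If it had no anchor, we could shrink it slightly in $y^\circ$ and make its edges slack, which is impossible. So it has an anchor, and all its nodes are recovered.

3) If $x_i$ is a convex combination of recovered neighbors, (2) with $b=x_i$ and $z=y_i$ gives $y_i=x_i$. Conversely, suppose that a recovered sensor lies outside the hull of its recovered neighbors. Its other edges are slack in $y^\circ$, so it can be moved as in part 1, a contradiction. ∎

*Proof of Proposition 2.* Let $g$ be the part of (1) formed by edges between recovered nodes, viewed as a function of the recovered sensors. With noiseless data the true positions are its only zero. Indeed, we could otherwise move these sensors in $y^\circ$ slightly toward another zero without leaving $\mathcal X$. By convexity and locally uniform convergence, minimizers of $g$ exist for small noise and converge to the true positions.

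Take $y\in\mathcal X$ and $0<t\le1$. In $(1-t)y+ty^\circ$, replace the recovered positions by a minimizer of $g$. For small noise the other edges stay slack, so $\hat f=\min g$ at this configuration. Since $\hat f\ge g$, the configuration minimizes $\hat f$, and every minimizer of $\hat f$ minimizes $g$. Finally, let $t$ tend to zero slowly with the noise. ∎

## Appendix B. Auxiliary lemmas

From now on, lengths are rescaled so that the range is $1$. The sensors then have intensity $\lambda=k/\omega$, where $\omega=\omega_p$. We identify nodes with their true positions. We write $B(x,\rho)$ and $\bar B(x,\rho)$ for open and closed balls, $|\cdot|$ for volume, and $\sigma$ for the uniform probability measure on the unit sphere.

For $y\in\mathcal X$, let $u(x_i)=y_i-x_i$. Expanding the constraints gives

$$(x'-x)\cdot\big(u(x')-u(x)\big)\le0\qquad\text{for all neighbors }x,x'. \tag{3}$$

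Let $T$ be a locally finite set of nodes with bounded weights $w_x$. The *power* of $x\in T$ at a point $z$ is $\pi_x(z)=\|z-x\|^2-w_x$. The *cell* of $x$ is the convex set on which $\pi_x$ is smallest among the powers of $T$. Call a cell *full* if it has nonempty interior.

**Lemma 8 (Stress from a power diagram).** *Suppose that the cells of sensors in $T$ are bounded. Suppose also that two nodes, not both anchors, are neighbors whenever their cells are full and share a facet. Then every sensor with a full cell is recovered.*

*Proof.* For each such pair, let $\kappa_{xx'}>0$ be the area of the common facet divided by $\|x-x'\|$. The outer normal of that facet, seen from the cell of $x$, points along $x'-x$. The area-weighted normals of a bounded polytope sum to zero, so $\sum_{x'}\kappa_{xx'}(x'-x)=0$ at every sensor. Since $u$ vanishes at anchors, the linear terms cancel in the following sum over pairs:

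$$0\ge\sum\kappa_{xx'}\big(\|x+u(x)-x'-u(x')\|^2-\|x-x'\|^2\big)=\sum\kappa_{xx'}\|u(x)-u(x')\|^2 .$$

Thus $u$ agrees across these facets. A bounded full cell has a facet leading to a node with larger first coordinate. Following such facets from a sensor, we reach an anchor, where $u=0$. ∎

**Lemma 9 (Confinement).** *There are $R$, $K\ge R+3$ and $s_0>0$, depending only on $p$, with the following property. Let $s\le s_0$, and let $E_s$ be bounded, with volume at most $\omega$ in every ball of radius $K$. Then the unrecovered sensors lie in balls of radius at most $R$ whose mutual distances exceed $2$.*

*Proof.* *Step 1: choice of spheres.* Assume $s\le1/16$. Call a sphere *bad* if, for some point $q$ on it, all its points within $1/16$ of $q$ lie in $E_s$. On spheres of radius at least $1$, such a cap has area at least some $c_p>0$. For any center, polar integration shows that the bad radii in $[1,K)$ have measure at most $\omega/c_p$. Put

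$$N=16^p,\qquad a=\omega/c_p+5,\qquad R=Na,\qquad K=2R+3,\qquad s_0=\frac1{48R}.$$

Let $\{q_i\}$ be a maximal $1$-separated subset of $E_{1/8}$. It is finite. The balls $B(q_i,1/16)$ are disjoint and lie in $E_s$, so any ball of radius $K-1$ contains at most $N$ of the $q_i$.

Start with the balls $\bar B(q_i,a)$, and repeatedly replace two intersecting balls by the smallest ball containing both. A ball formed from $j$ originals has radius at most $ja$. The first ball with $j>N$ would have $j\le2N$, hence radius at most $2R<K-1$, which is impossible. We end with disjoint balls $\bar B(c_j,a_j)$, where $a\le a_j\le R$.

The interval $[a_j-a+2,\,a_j-2]$ has length more than $\omega/c_p$. Choose $R_j$ in it so that the sphere $S_j=\partial B(c_j,R_j)$ is not bad. The balls $B(c_j,R_j)$ cover $E_{1/8}$, and the balls $\bar B(c_j,R_j+2)$ are disjoint.

*Step 2: weights.* Call the nodes within $s$ of $S_j$ its *rim*. Every point of $S_j$ is within $1/8$ of a rim node. Let $T$ consist of the nodes outside all the balls $B(c_j,R_j-s)$. Give a node $x$ on the rim of $S_j$ the weight $w_x=\|x-c_j\|^2-R_j^2$, and give all other nodes weight zero. Then $|w_x|\le3Rs\le1/16$, and

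$$\pi_x(c_j)\ge R_j^2\quad\text{for all }x\in T,\ \text{ with equality on the rim of }S_j. \tag{4}$$

*Step 3: adjacent cells belong to neighbors.* Let $z$ be any point other than a center $c_j$. We find a point $q$, depending only on $z$, such that every node $x$ whose cell contains $z$ is within $1/2$ of $q$.

If $z$ lies outside all the balls $B(c_j,R_j)$, put $q=z$. Some $x_0\in T$ is within $1/4$ of $q$. Indeed, we can use a rim node if $z$ is within $1/8$ of a sphere, and otherwise use $z\notin E_{1/8}$. By definition of the cell, $\pi_x(q)\le\pi_{x_0}(q)$.

If $z\in B(c_j,R_j)$, let $q$ be its radial projection onto $S_j$, and let $x_0$ be a rim node within $1/8$ of $q$. The function $\pi_x-\pi_{x_0}$ is affine. It is nonnegative at $c_j$ by (4) and nonpositive at $z$, so it is nonpositive at $q$.

In both cases,

$$\|x-q\|^2\le\|x_0-q\|^2+w_x-w_{x_0}\le3/16<1/4 .$$

Hence all cells are bounded. Since $p\ge2$, every facet contains a point that is not a center, so nodes whose cells share a facet are within distance $1$. Lemma 8 applies.

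A sensor outside all the balls $B(c_j,R_j+1)$ has power zero at its own position, where every other node has positive power. Its cell is full, so it is recovered. ∎

Let $G$ be an open set and $\ell>0$. A unit vector $\theta$ is *blocked* at $x$ if the ray $\{x+t\theta:t\ge0\}$ contains a closed segment of length $\ell$ that lies in $G$.

**Lemma 10 (A small void blocks only one location).** *There are $\gamma_0,C_1>0$, depending only on $p$, with the following property. Let $0<\gamma\le\gamma_0$, $1-\gamma\le\ell\le1$ and $|G|\le(1+\gamma)\omega/2$. If the blocked directions at each of $x$ and $x'$ have $\sigma$-measure at least $1/2-\gamma$, then $\|x-x'\|\le C_1\gamma$.*

*Proof.* Let $A$ be the open set of directions blocked at $x$, and put

$$V=\{x+t\theta:\ \theta\in A,\ 0<t<\ell\}.$$

Define $A'$ and $V'$ likewise at $x'$. We first show that $G$ nearly coincides with $V$.

Fix $\theta\in A$, with blocking segment $[t_0,t_0+\ell]$, and let $\tau=\min(t_0,\ell)$. Let $m_{\rm in}$ and $m_{\rm out}$ be the masses of $G$ along the ray, for the measure $pt^{p-1}dt$, over $t<\ell$ and $t>\ell$ respectively. Then

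$$m_{\rm in}\ge\ell^p-\tau^p,\qquad m_{\rm out}\ge(\ell+\tau)^p-\ell^p\ge2\tau^p .$$

Hence $m_{\rm in}+m_{\rm out}\ge\ell^p+m_{\rm out}/2$. Integrating over all directions gives $|G|\ge|V|+\frac12|G\setminus V|$. Since $|V|\ge(1/2-\gamma)(1-\gamma)^p\omega$, we obtain $|V\setminus G|\le|G\setminus V|=O(\gamma)$. The same holds for $V'$, so

$$|V\triangle V'|=O(\gamma).$$

Write $x'=x+de$, with $d>0$ and $\|e\|=1$. It now suffices to prove $|V\triangle V'|\ge c\min(d,1)$ for small $\gamma$, where $c>0$ depends only on $p$.

First let $d\le d_0$, where $d_0\le1$ is a small constant. Choose $\beta$ with $\sigma(0\le\theta\cdot e\le\beta)=1/16$. Suppose that $A\cap\{\theta\cdot e<-\beta\}$ has measure at least $1/16$. For these directions, $\|x+t\theta-x'\|\ge t+\beta d$. The points with $\ell-\beta d<t<\ell$ therefore lie in $V\setminus V'$, and they have volume at least $cd$. The case in which $A'\cap\{\theta\cdot e>\beta\}$ has measure at least $1/16$ is symmetric.

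If neither case holds, consider the half-space $\{z:e\cdot(z-x)>0\}$. In it, $V$ has volume at least $(3/8-\gamma)\omega\ell^p$, while $V'$ has volume at most $\omega\ell^p/8+O(d)$. The difference is bounded below when $d_0$ and $\gamma$ are small.

Now let $d>d_0$. The directions in $A$ with $\theta\cdot e\le d_0/4$ have measure at least $\sigma(0<\theta\cdot e\le d_0/4)-\gamma$. For these directions and $t\le1$,

$$\|x+t\theta-x'\|^2\ge t^2+d_0^2/2 .$$

So $|V\setminus B(x',\ell)|$ is bounded below when $\gamma$ is small. ∎

For a unit vector $v$, define the half-ball

$$H(x,v)=\{z\in\bar B(x,1):\ v\cdot(z-x)\ge0\}.$$

A sensor $x$ is exposed exactly when some $H(x,v)$ contains no other node. By Lemma 1, every unrecovered sensor has a half-ball containing no recovered node.

Put $D=4+2\sqrt p$, and call a sensor *deep* if it is farther than $D+1$ from $\partial\Omega$. Given $\delta_0>0$, call a pair of distinct sensors $(x,x')$ *weak* if:

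- $x$ is deep and $d=\|x-x'\|\le D$; and
- some union $H(x,v)\cup H(x',v')$ contains no third node, except that nodes in $\bar B(x,d)$ are allowed when $d\le\delta_0$.

**Lemma 11 (Rare configurations).** *There is $\delta_0\in(0,1)$, depending only on $p$, such that the following hold at range $\rho_n$ under Assumption 3, for all sufficiently small $\varepsilon$.*

1. *The expected number of weak pairs tends to zero.*
2. *W.h.p., every sensor $x$ for which some $H(x,v)\setminus\bar B(x,\delta_0)$ contains no node is deep.*

*Proof.* 1) Write $H=H(x,v)$ and $H'=H(x',v')$. We claim that, for $d\le D$,

$$|H\cup H'|-\omega/2=\tfrac12|H\triangle H'|\ge c_1\big(d+\|v-v'\|\big), \tag{5}$$

where $c_1>0$ depends only on $p$. For $v\cdot v'\le0$ the half-balls never coincide, and the claim follows by compactness.

For $v\cdot v'\ge0$, note that the uniform law on $H$ has mean $x+\mu v$ and covariance $I/(p+2)-\mu^2vv^\top$, for a constant $\mu>0$. The means and the covariances for $H$ and $H'$ differ by $O(|H\triangle H'|)$. Since $\|vv^\top-v'v'^\top\|_F\ge\|v-v'\|$, this bounds first $\|v-v'\|$ and then $d$, proving (5).

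Take $\delta_0$ with $\omega\delta_0^{p-1}\le c_1/2$, and fix a maximal $\lambda^{-1}$-separated set of unit vectors. It has $O(\lambda^{p-1})$ elements. Replace $v,v'$ by nearest elements $\bar v,\bar v'$, and remove a slab of width $1/\lambda$ from the flat face of each new half-ball. The resulting sets lie inside $H$ and $H'$, and the slabs have volume $O(1/\lambda)$.

By (5), the probability that sensors at given positions $x,x'$ form a weak pair is thus at most

$$C\sum_{\bar v,\bar v'}\exp\Big(-\frac k2-\frac{c_1\lambda d}2-c_1\lambda\|\bar v-\bar v'\|\Big)\le C'\lambda^{p-1}e^{-k/2}e^{-c_1\lambda d/2}.$$

By the Mecke formula, the expected number of weak pairs is at most

$$C'n\lambda^pe^{-k/2}\int_{\mathbb R^p}e^{-c_1\lambda\|z\|/2}\,dz=O(ne^{-k/2})=O\big((\log n)^{-1/2}\big).$$

2) Choose $\bar v$ within $\varepsilon$ of $v$ from a fixed finite set of unit vectors, and put

$$W=\{z:\ \delta_0+\varepsilon<\|z-x\|<1-\varepsilon,\ \ \bar v\cdot(z-x)>2\varepsilon\}.$$

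Every point within $\varepsilon$ of a point of $W$ lies in $H(x,v)\setminus\bar B(x,\delta_0)$. If that set has no node, then $W$ has no sensor, and $W\subset\Omega$ by Assumption 3.

For small $\delta_0$ and $\varepsilon$ we have $|W|\ge(1-\frac1{2p})\omega/2$. So this event has probability $O(n^{-1+1/(2p)})$ for a given $x$. The expected number of sensors that are not deep is $O(n^{1-1/p}\log n)$, and the product tends to zero. ∎

**Lemma 12 (No recovery at fixed intensity).** *Take a Poisson process of fixed intensity $\lambda$ on $\mathbb R^p$. Declare its points in $B(0,4L)$ sensors and the others anchors. The probability that $B(0,L)$ contains a recovered sensor tends to zero as $L\to\infty$.*

*Proof.* Fix $R_0>0$. A *ledge* around a point $c$ is a sequence of distinct Poisson points $x_0,\dots,x_{p+1}$ outside $B(c,R_0)$, with consecutive points within distance $1$, such that

$$0\le v\cdot(x_j-x_0)\le\frac{(p+1)^2}{2\rho}\quad\text{for all }j,\qquad\text{where }\rho=\|c-x_0\|,\ \ v=\frac{c-x_0}\rho .$$

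Given its predecessors, each $x_j$ with $j\ge1$ is confined to volume $O(1/\rho)$. The expected number of ledges is therefore at most $C\int_{R_0}^\infty\rho^{p-1}\rho^{-p-1}d\rho=C/R_0$, with $C=C(p,\lambda)$.

Choose centers $c\in B(0,L)$ with disjoint balls $B(c,R_0)$, so that their number tends to infinity with $L$. Let $X$ count the centers whose ball is empty, and let $Y$ count those that also have a ledge. Ledges use only points outside the ball, so $\mathbb EY\le(C/R_0)\mathbb EX$. Since $X$ is binomial with diverging mean,

$$\mathbb P(X\le Y)\le\mathbb P(X<\mathbb EX/2)+\mathbb P(Y\ge\mathbb EX/2)\le o(1)+2C/R_0 .$$

Suppose that $c$ has an empty ball and no ledge, and that $B(0,L)$ contains a recovered sensor. Let $x_0$ be the recovered node nearest to $c$. It lies in $B(0,3L)$.

By Lemma 1 and almost sure general position, each recovered sensor is interior to the hull of its recovered neighbors. For $L>p+1$ we can therefore walk from $x_0$ through recovered sensors $x_1,\dots,x_{p+1}$ with $v\cdot x_j$ strictly increasing. From $\|x_j-c\|\ge\rho$ we get

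$$2\rho\,v\cdot(x_j-x_0)\le\|x_j-x_0\|^2\le(p+1)^2 .$$

This is a ledge, a contradiction. Let $L\to\infty$ and then $R_0\to\infty$. ∎

## Appendix C. Proofs of the results in Section III

### Proof of Proposition 5

Take $R,K,s_0$ from Lemma 9 and $\gamma_0,C_1$ from Lemma 10. Since $p\ge2$, we can choose $\delta\le\min(\delta_0,1)/2$ so small that $\gamma=(1+2^{p+1})\delta^p$ satisfies $\gamma\le\gamma_0$ and $C_1\gamma<\delta$. Put

$$\eta=\delta^p,\qquad\ell=1-\eta,\qquad J_0=1+5R/\eta .$$

Define $\beta>0$ by $\sigma(\theta\cdot e\le-\beta)=1/2-\eta$, where $e$ is any unit vector. Choose

$$s<\min\{s_0,\ \delta,\ \eta/4,\ \beta\eta/(8J_0)\}.$$

Let $U$ be one of the balls given by Lemma 9, with center $c$. It suffices to confine its unrecovered sensors to a ball of radius $\delta$.

Put $G_0=E_s\cap B(c,R+3)$. Say that a set *shields* a point if the directions it blocks there have measure at least $1/2-\eta$. If $G_0$ shields no point, let $G=G_0$ and $Z=\varnothing$. Otherwise choose a shielded point $x_*$ and let

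$$G=G_0\cup B(x_*,2\delta),\qquad Z=B(x_*,\delta).$$

Then $|G|\le(1+\gamma)\omega/2$, and $G$ still shields $x_*$. By Lemma 10, in either case $G$ shields no point outside $Z$. Also, every point of $B(c,R+3)\setminus G$ is within $s$ of a node outside $Z$.

Take $y\in\mathcal X$, with displacement $u$. Suppose that the maximum $M$ of $\|u\|$ over the sensors in $U\setminus Z$ is positive, and is attained at $z_0$. Since $z_0$ is not shielded, some unblocked direction $\theta$ satisfies $\theta\cdot u(z_0)\le-\beta M$.

We build a chain along this ray, starting from $t_0=0$. While $z_j$ is a sensor in $U$, choose

$$t_{j+1}\in[t_j+\eta/2,\ t_j+\eta/2+\ell]\qquad\text{with}\qquad z_0+t_{j+1}\theta\notin G .$$

This is possible because $\theta$ is not blocked. The chosen point lies in $B(c,R+3)$, so there is a node $z_{j+1}\notin Z$ within $s$ of it. Consecutive nodes are distinct and at distance at most $1-\eta/2+2s<1$, so they are neighbors.

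The chain stops after $J\le J_0$ steps. Its last node is either an anchor or a sensor outside $U$ within distance $1$ of $U$. In both cases $u(z_J)=0$, by Lemma 9.

The vector $z_{j+1}-z_j$ differs from $(t_{j+1}-t_j)\theta$ by at most $2s$, and $\|u\|\le M$ along the chain. So (3) gives

$$\theta\cdot\big(u(z_{j+1})-u(z_j)\big)\le\frac{2s\cdot2M}{\eta/2}=\frac{8sM}\eta .$$

Summing yields $\beta M\le-\theta\cdot u(z_0)\le8sJ_0M/\eta<\beta M$, a contradiction. All sensors in $U\setminus Z$ are therefore recovered. ∎

### Proof of Theorem 4

Measure lengths in units of $\rho_n$. Take $\delta_0$ from Lemma 11, then $K,s,\eta$ from Proposition 5, and then $\varepsilon\le s/2$ small enough for Lemma 11.

*Step 1: the void is small.* In this step only, add a fine grid of anchors at distance more than $1$ from $\Omega$, so that every point outside $\Omega$ is within $\varepsilon$ of an anchor. At range $1$ this creates no edge.

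Tile space by cubes of diameter $s/2$. A cube that meets $E_s$ contains no sensor and lies in $\Omega$. There are $O(n)$ collections of cubes in $\Omega$ whose members all meet a common ball of radius $K$. A collection of volume more than $(1+\eta)\omega/2$ is empty with probability at most $e^{-(1+\eta)k/2}\le n^{-1-\eta}$. Hence w.h.p. the hypothesis of Proposition 5 holds, and so does its conclusion.

*Step 2: unrecovered sensors are far apart.* W.h.p. there is also no weak pair, and the event in Lemma 11(2) holds. Let $x$ be unrecovered at range $1$, and let $S$ be the set of unrecovered sensors within distance $2$ of $x$. By Step 1, $S\subset\bar B(x,\delta_0)$. Some half-ball at $x$ has no recovered node, so $x$ is deep.

Suppose that $S\ne\{x\}$, and let $x'\in S$ be farthest from $x$, at distance $d\le\delta_0$. Some half-ball at $x'$ also has no recovered node. All nodes in these two half-balls belong to $S\subset\bar B(x,d)$. Then $(x,x')$ is weak, a contradiction.

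Thus w.h.p. the sensors unrecovered at range $1$ are deep and pairwise more than $2$ apart.

*Step 3: counting exposed sensors.* By Wendel's theorem [18], the convex hull of $N\ge1$ independent uniform points in a ball misses the center with probability $2^{1-N}\sum_{j<p}\binom{N-1}j$. Average over a Poisson number of neighbors. At any range in $[1,2]$, a deep sensor is then exposed with probability

$$(1+o(1))\,\frac{2(k/2)^{p-1}}{(p-1)!}\,e^{-k/2}. \tag{6}$$

In particular, w.h.p. no deep sensor is exposed at range $2$. At the range in part 3, the expected number of exposed deep sensors tends to $\nu=2e^{-t/2}/(p-1)!$.

At this latter range, tile space by unit cubes, and let $I_Q$ indicate that cube $Q$ contains an exposed deep sensor. Each $I_Q$ is independent of the family of indicators of cubes at distance more than $4$ from $Q$. The Chen–Stein bound [19] states that

$$\Big|\mathbb P\Big(\sum_QI_Q=0\Big)-e^{-\sum_Q\mathbb EI_Q}\Big|\le\sum_{Q,Q'}\mathbb EI_Q\,\mathbb EI_{Q'}+\sum_{Q\ne Q'}\mathbb E[I_QI_{Q'}],$$

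where the sums on the right run over pairs of cubes at distance at most $4$.

The first sum tends to zero by (6). Two exposed deep sensors within distance $D$ are also exposed at range $1$, and so form a weak pair. Lemma 11(1) therefore shows both that the second sum tends to zero and that $\sum_Q\mathbb EI_Q\to\nu$. By Step 2, w.h.p. all exposed sensors are deep. Hence

$$\mathbb P(\text{no sensor is exposed})\to e^{-\nu}. \tag{7}$$

*Step 4: all ranges at once.* A recovered sensor stays recovered as the range grows. By Step 2, at every range in $[1,2]$ an unrecovered sensor is deep and has only recovered neighbors. By Lemma 1, it is exposed. By Step 3, w.h.p. there is no such sensor at range $2$, and hence no unrecovered sensor at any larger range. Exposed sensors are never recovered, so part 2 follows. Together with (7), it gives part 3.

For each fixed $t$, the range in part 3 eventually exceeds $1$. Letting $t\to-\infty$ in (7) shows that w.h.p. some sensor is exposed at range $1$. That sensor is exposed and unrecovered at all smaller ranges. This proves part 1. ∎

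### Proof of Theorem 6

Rescale so that $r=1$. On any bounded scale, the boundary becomes uniformly flat as $n\to\infty$.

1) Put $b=1-\delta/2$ and $t_0=1/\delta$. Fix $s>0$ so small that $\tau=(2t_0s+s^2)^{1/2}\le\delta/4$. Since $k/\log n\to\infty$, w.h.p. every point of $\Omega$ is within $s$ of a sensor.

Let $T$ consist of all sensors, with weight zero, and of the anchors $a$ with $h_a=\operatorname{dist}(a,\Omega)\ge\delta$, with weights $w_a=b^2-2t_0h_a<0$. Every sensor is interior to its own cell.

For a point $z$, let $q$ be its projection onto $\Omega$ and put $t=\|z-q\|$. Convexity gives $(z-q)\cdot(x-q)\le0$ for sensors $x$, and $(z-q)\cdot(a-q)\le th_a$ for anchors $a$. So for $t\le t_0$,

$$\pi_x(z)\ge t^2+\|x-q\|^2,\qquad\pi_a(z)\ge t^2+\|a-q\|^2-b^2 .$$

Some sensor has power at most $(t+s)^2\le t^2+\tau^2$ at $z$. Among the nodes whose cells contain $z$, the sensors are therefore within $\tau$ of $q$, and the anchors are within $b+\tau$. Since $b+2\tau\le1$, any two of them, not both anchors, are neighbors.

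Now let $t=t_0$, and take an anchor $a\in T$ with $\|a-q\|\le1-\delta$. Flatness gives $(z-q)\cdot(a-q)=t_0h_a-o(1)$, uniformly in $z$. Hence

$$\pi_a(z)\le t_0^2+(1-\delta)^2-b^2+o(1)<t_0^2 .$$

So no sensor's cell meets the surface $t=t_0$. These cells are convex and meet $\Omega$, so they lie in the bounded region $t<t_0$. Lemma 8 shows that every sensor is recovered.

2) Let $q\in\partial\Omega$ be farther than $1+\delta$ from all anchors, with outer unit normal $v$. Choose $h$ so that the convex set

$$F=\{z\in\Omega\cap\bar B(q,2):\ v\cdot(q-z)\le h\}$$

has volume $1/\lambda$. This is possible for large $n$, because $\lambda\to\infty$. Shrinking $F$ about $q$ shows that $|F\cap\bar B(q,\delta)|\ge(\delta/2)^p/\lambda$.

With probability at least $e^{-1}(\delta/2)^p$, the set $F$ therefore contains exactly one sensor $x$, and $x\in\bar B(q,\delta)$. Every neighbor $x'$ of $x$ is then a sensor in $\bar B(q,2)\setminus F$, so $v\cdot x'<v\cdot x$. Thus $x$ is exposed.

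These events are independent for points $q$ more than $4$ apart. By hypothesis, the number of such points can be taken to tend to infinity.

3) Let $M(\rho)$ be the least number of balls of radius $\rho$, centered on the rescaled boundary, that cover it. On a compact $C^2$ hypersurface of area $\Sigma$, the least number of geodesic balls of radius $\rho'$ in a covering is asymptotic to $\vartheta_{p-1}\Sigma/(\omega_{p-1}\rho'^{\,p-1})$ as $\rho'\to0$ [20]. Small geodesic and Euclidean distances are asymptotically equal. Hence $M(\rho)\sim\rho^{1-p}m^\star$ for each fixed $\rho$. Choose $\delta$ small in terms of $\alpha$.

For the upper bound, take the centers of an optimal covering of radius $1-2\delta$, move each outward by $\delta$, and apply part 1.

For the lower bound, suppose that there are $m\le(1-\alpha)m^\star$ anchors. By flatness, the boundary points within $1+\delta$ of a given anchor lie in one ball of radius $1+2\delta$ centered on the boundary. Let $W$ be a maximal $1$-separated set of boundary points farther than $1+\delta$ from all anchors. Then $M(1+2\delta)\le m+\#W$. So $\#W\ge\alpha m^\star/2$ for large $n$. This tends to infinity, and part 2 applies. ∎

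### Proof of Theorem 7

Rescale so that $r=1$. Tile space by cubes $Q$ of diameter $L>\sqrt p$, with centers $c_Q$. Color them periodically with $N=N(p)$ colors, so that cubes of the same color have disjoint balls $B(c_Q,5L)$. Call $Q$ *inner* if $B(c_Q,5L)\subset\Omega$.

Given $\delta>0$, call an inner cube $Q$ *loose* if the sensors in $B(c_Q,4L)$ can each be moved by at most $1$, with all other nodes fixed, so that no edge is lengthened and every edge with an endpoint in $Q$ is shortened by at least $\delta$. These events are independent for cubes of the same color.

Fix $q>0$ with $2\cdot3^pq^{1/(2N)}\le1/2$. By Lemma 12 and Lemma 1(2), we can choose $L$ large, and then $\delta$ small, so that each inner cube is loose with probability at least $1-q$. Here we move $y^\circ$ toward $x$, if necessary, to keep the displacements at most $1$.

For each color, apply the displacements of all its loose cubes together. Then average over the colors. This gives $y^0\in\mathcal X$ with $\|y_i^0-x_i\|\le1$, in which every edge with an endpoint in a loose cube is shortened by at least $\delta/N$.

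Let $\Phi(Q)$ be the least number of loose cubes on a path of touching cubes from $Q$ to a cube that is not inner. Then $\Phi=0$ on cubes containing anchors. On touching cubes the values of $\Phi$ differ by at most $1$, and they agree if neither cube is loose. Every edge joins equal or touching cubes. So, with $Q_i$ the cube containing $x_i$ and $e$ a fixed unit vector,

$$y_i=y_i^0+\frac\delta N\,\Phi(Q_i)\,e$$

defines a point of $\mathcal X$.

It remains to bound $\Phi$ from below. Put $j=\lfloor\operatorname{dist}(c_Q,\partial\Omega)/L\rfloor-6$ for an inner cube $Q$, and suppose $j\ge1$. Every self-avoiding path from $Q$ to a cube that is not inner begins with $j$ inner cubes. There are at most $3^{pj}$ such beginnings. If at least half of the cubes in one of them are not loose, then at least $j/(2N)$ of those share a color. Hence

$$\mathbb P\big(\Phi(Q)<j/2\big)\le3^{pj}\,2^j\,q^{j/(2N)}\le2^{-j}.$$

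The sensors in the statement lie in $O(n)$ cubes, and for each of these cubes $j$ is at least a constant times $n^{1/p}$. So w.h.p. $\Phi\ge j/2$ on all of them. For large $n$, these sensors satisfy

$$\|y_i-x_i\|\ge\frac{\delta}{4NL}\operatorname{dist}(x_i,\partial\Omega).$$

This inequality is unchanged by rescaling, and its constant depends only on $p$ and $k$. ∎
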